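# Generalization with a Single Label Query: Unconditional Exponential Speedup by Quantum Machine Learning with Classical Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods have long been a candidate for exponential quantum speedups on classical data. But prominent proposals have been dequantized, or lose their speedup to the condition number of the Gram matrix. Here we prove an exponential speedup for generating a new, correctly labeled example from a training set. For every kernel and every input distribution, we give a quantum algorithm that does this with a *single* query to the training labels. Its error obeys a bias–variance bound of the kind known for kernel ridge regression. For $D$-dimensional inputs on a grid, with training inputs placed on a linear code, the algorithm is a circuit of $\mathrm{poly}(D)$ gates. When the labels come from a Gaussian process with the Gaussian kernel, we show that every classical algorithm needs $2^{\Omega(D)}$ queries to improve noticeably on guessing. We also show that the algorithm has to draw the test input itself. At a prescribed test input, the speedup in label queries is at most quadratic for every Gaussian process with constant noise.

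## 1 Introduction

Kernel methods [1] reduce learning to linear algebra, which made them an early target of quantum machine learning (QML) [2, 3]. Yamasaki, Subramanian, Sonoda and Koashi [4] sought an exponential speedup for these methods that needs neither sparse nor low-rank matrices. Their proposal has two ideas. They diagonalize the kernel by Shannon's sampling theorem and the quantum Fourier transform, and they ask the quantum computer only for a *sample*, namely one of Bach's optimized random features [5]. They left classical hardness open, and their sampler has since been dequantized [6]. In this work, we show that the same two ideas give a provable exponential speedup when the sample is a labeled example.

**Learning to generate examples:** We are given $N$ training examples $(x_n,f(x_n))$ of an unknown function $f$, and we know the distribution $\rho$ of the inputs. The task is to output a pair distributed approximately as
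$$(x,f(x)),\qquad x\sim\rho. \tag{1}$$
This is learning with a generator in the sense of Kearns et al. [7]. In high dimension, a typical $x$ is far from every training input, so the algorithm has to generalize. The classical solution is to draw $x$ and then predict its label, for example by kernel ridge regression.

**Problem:** Two obstacles stand in the way of an exponential speedup. First, if a low-rank approximation suffices, classical sampling algorithms match quantum ones up to a polynomial [8, 9], and the gap in the Frobenius norm is quartic [10]. Second, for a bounded kernel and independent and identically distributed (IID) inputs, the sparsity and the condition number of the Gram matrix both grow linearly in $N$. The known algorithms based on quantum linear solvers then have no exponential speedup [11]. A convincing separation should also hold against *all* classical learning algorithms, including those that do not use the kernel.

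**Our contributions:** We avoid both obstacles by not inverting the Gram matrix on the quantum computer. Our results are as follows.

- (Theorem 1) For **every kernel, input distribution and target**, one quantum query to the labels of $N$ IID examples achieves (1). The squared error is $O(a_f(\epsilon)+d(\epsilon)/N)$, where $a_f(\epsilon)$ is the approximation error of ridge regression and $d(\epsilon)$ is its degree of freedom. No sparsity, rank or condition number appears.
- (Theorem 2) For the uniform distribution on a $D$-dimensional grid, with training inputs on a linear code, **one query and $\mathrm{poly}(D)$ gates** suffice for every noise-stable target. No other oracle is used.
- (Theorem 3) For a Gaussian process with the Gaussian kernel, **every classical algorithm needs $N^{\Omega(1)}$ label queries**, which is $2^{\Omega(D)}$ at constant bandwidth. The bound is unconditional and covers both kinds of training set. It holds even if the algorithm also has an arbitrary trained model of $N^{\Omega(1)}$ bits.
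- (Theorem 4) If the test input is prescribed, then for **every Gaussian process with constant noise**, $O(Q^2)$ classical label queries reproduce the performance of $Q$ quantum ones.

Thus a quantum computer can output a random input with its correct label after one query, although labeling a random input that is handed to it takes exponentially many queries.

As in the works above, we assume that the data have already been stored, and we do not count the time to store them. For IID inputs our separation is in label queries. The runtime in that case is polynomial only relative to an additional oracle that does not depend on the labels.

**Comparison with previous works on QML:** To our knowledge, Theorem 3 is the first unconditional exponential separation in the number of labels read, against all classical learners, for a standard kernel under its own prior. Earlier separations are of other kinds:

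- Refs. [12, 13] use targets built from cryptographic assumptions.
- Ref. [14] treats specially constructed sparse linear systems.
- Ref. [15] concerns memory size.
- Refs. [16, 17, 18] assume that the learner receives quantum examples of the whole population. Our algorithm produces such an example from a classical training set.

Several of our techniques have earlier sources:

- One-query separations based on Fourier sampling, and lower bounds by conditioning on nearly uncorrelated Gaussians, are due to Aaronson and Ambainis [19, 20].
- The operator in Theorem 1 is of the type used in the pretty good measurement [21].
- Coherent decoding comes from Regev's reduction [22, 23]. Our circuit runs the decoding step of decoded quantum interferometry [24] backwards. Quantum interpolation on ordinary grids appears in Ref. [25].
- We use expander codes [26], the link between noise sensitivity and Fourier concentration [27], the splitting of a kernel by degree [28], and the multi-instance method for removing advice [29].
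- Theorem 4 uses a variant of a bound of Belovs [30] and Maurey's sparsification [31].

## 2 Setting of learning to generate examples

### 2.1 Notation on quantum computation

We use bra-ket notation and omit identity factors on registers that an operator does not touch. Supplementary Material A collects the facts on quantum computation that we need.

### 2.2 Supervised learning with a generator

Let $\rho$ be a distribution with full support on a finite set $\mathcal X$, and let $f:\mathcal X\to\{0,\dots,K-1\}$ be the target. The list $x_0,\dots,x_{N-1}$ of training inputs is called the *design*. Algorithms know $\rho$ and the design. They access the labels through
$$\mathcal O_y|n\rangle|a\rangle=|n\rangle|a+f(x_n)\bmod K\rangle ,$$
which models a quantum random access memory (QRAM) [32] holding the raw labels. A classical algorithm reads one label per query.

Let $P_f$ be the distribution (1), and let $P_{\rm out}$ be the output distribution of an algorithm for a fixed target and design. The *error* is their total variation distance,
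$$\mathrm{err}=\tfrac12\|P_{\rm out}-P_f\|_1 .$$
An algorithm may output a failure symbol $\perp$, which counts toward its error. Drawing $x\sim\rho$ and guessing a uniform label has error $1-1/K$.

For a positive semidefinite kernel $k$, let $\mathcal F$ be its reproducing kernel Hilbert space and $\Sigma$ its integral operator on $L_2(\rho)$. For $\epsilon>0$, define the degree of freedom and the approximation error by
$$d(\epsilon)=\operatorname{Tr}\Sigma(\Sigma+\epsilon I)^{-1},\qquad
a_f(\epsilon)=\sum_{y=0}^{K-1}\min_{h\in\mathcal F}\Big\{\|\mathbf 1[f=y]-h\|_{L_2(\rho)}^2+\epsilon\|h\|_{\mathcal F}^2\Big\}.$$

### 2.3 Discretized representation of inputs

In Theorems 2 and 3, $\rho$ is uniform on a grid in $[-1,1]^D$ with $2^b$ equally spaced points per axis, where $1\le b\le D$. We identify a point $x$ with its array of digits $z\in\mathbb F_2^{D\times b}$ by
$$x^{(i)}=\sum_{j=1}^b2^{-j}(-1)^{z_{ij}} .$$

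Fix an integer $\ell$ with $2\le\ell\le D$. Draw $x\sim\rho$, and obtain $x'$ by flipping each digit $z_{ij}$ independently with probability $p_j=(1-e^{-2^j/\ell})/2$. The *noise sensitivity* of $f$ is
$$\mathrm{NS}_\ell(f)=\Pr[f(x)\ne f(x')].$$

### 2.4 Data

An *IID design* consists of $N$ independent draws from $\rho$. A *code design* is given by a binary matrix $H$ with $m$ rows and $Db$ columns and a uniformly random shift $s$. It consists of the $N=2^m$ points $s+H^{\mathrm T}u$ with $u\in\mathbb F_2^m$. In statistics this is a randomized fractional factorial design. In both cases the design is independent of the target, and the test distribution is $\rho$.

Our separation uses the usual Bayesian model of kernel learning [1]. Let $g$ be a centered Gaussian process on the grid with
$$\mathbb E[g(x)g(x')]=(1-\nu)\,e^{-\gamma\|x-x'\|_2^2}+\nu\,\mathbf 1[x=x'], \tag{2}$$
where $\nu$ is the noise level. Divide $\mathbb R$ into $K$ intervals of equal standard normal probability, and let $f(x)$ be the index of the interval containing $g(x)$. The case $K=2$ is Gaussian process classification, and large $K$ is regression at finite precision.

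## 3 Learning with a single label query

### 3.1 Main idea of the quantum algorithm

Consider the states of the training set and of the population,
$$|\hat\Psi\rangle=\frac1{\sqrt N}\sum_n|n\rangle|f(x_n)\rangle,\qquad
|\Psi\rangle=\sum_x\sqrt{\rho(x)}\,|x\rangle|f(x)\rangle. \tag{3}$$
One query prepares $|\hat\Psi\rangle$, and measuring $|\Psi\rangle$ achieves (1). We want to turn the first state into the second without knowing $f$.

The key observation is that generalization preserves norms. A kernel method maps the training labels linearly to a function on $\mathcal X$. When it succeeds, the population norm of that function is close to the empirical norm of the labels. On learnable targets, the whole learning rule is therefore close to an isometry, and a quantum computer can apply an isometry without postselection.

To make this precise, identify $h\in L_2(\rho)$ with $\sum_x\sqrt{\rho(x)}h(x)|x\rangle$, and define the sampling operator
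$$\mathbf S=\frac1{\sqrt N}\sum_n\rho(x_n)^{-1/2}|n\rangle\langle x_n| ,$$
so that $|\hat\Psi\rangle=\mathbf S|\Psi\rangle$. Choose a Hermitian *filter* $\mathbf B$ on $L_2(\rho)$ that does not depend on the data, such as the ridge filter $\Sigma(\Sigma+\epsilon I)^{-1}$. Let $\mathbf U$ be the partial isometry obtained from $\mathbf B\mathbf S^\dagger$ by replacing each nonzero singular value with $1$. It does not depend on the labels.

> **Algorithm 1: Generating an example with a filter $\mathbf B$.**
> 1. Prepare $|\hat\Psi\rangle$ with one query to $\mathcal O_y$.
> 2. Apply $\mathbf U$ to the first register, using the unitary dilation (4) with one flag qubit.
> 3. Measure. Return $(x,y)$ if the flag is $0$, and $\perp$ otherwise.

For a code design, this operator has a small circuit. Restricting $f$ to the design aliases each Fourier frequency $v$ to its syndrome $Hv$. The frequencies of a noise-stable function mostly have low weight, so a decoder for the code undoes the aliasing. This is a high-dimensional counterpart of the perfect reconstruction in Ref. [4].

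### 3.2 Query and runtime analysis

**Theorem 1 (One query for every kernel).** *For every $\rho$, $k$, $f$ and $\epsilon>0$, Algorithm 1 with the ridge filter and an IID design of size $N$ satisfies*
$$\mathbb E[\mathrm{err}^2]\le 4a_f(\epsilon)+\frac{2d(\epsilon)}N .$$
*The same bound holds for the probability that the output is not a correctly labeled pair.*

*For any filter, the algorithm can be implemented up to additional error $\delta$ with one label query and $\mathrm{poly}(\log N,\log|\mathcal X|,\log(1/\delta))$ gates and calls to a Boolean oracle that does not depend on the labels.*

The last statement uses the recent solution of the unitary synthesis problem [33, 34]. The next theorem needs no such oracle. Put
$$m_\ell=2^{13}\,\ell\log_2(16D/\ell).$$

**Theorem 2 (One query and polynomial runtime).** *Let $2\le\ell\le D$, and let $m\ge m_\ell$ be an integer. There are a code design of size $2^m$ and a circuit with one label query and $\mathrm{poly}(D,m)$ gates such that, for every $f$ on the grid,*
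$$\mathbb E[\mathrm{err}^2]\le4\,\mathrm{NS}_\ell(f).$$
*The expectation is over the shift. The same bound holds for the probability that the output is not a correctly labeled pair.*

We compare these algorithms with a generous classical model. A *classical $T$-algorithm* has unlimited computing power and makes at most $T$ adaptive queries. Each query returns the real number $g(x_n)$, not only the label. The algorithm also receives $T$ bits of advice that depend arbitrarily on $g$, such as the weights of a trained model. Its distribution $P_{\rm out}$ is taken over its own coins, with the advice fixed.

**Theorem 3 (Exponential speedup for the Gaussian kernel).** *Fix $K\ge2$, $0<\eta<1/4$ and $0<\nu\le\eta^4/(512K^2)$. There are constants $C$ and $C_1$ with the following property. Let $C/D\le\gamma\le1/C$, put $\Lambda=(1/\gamma)^{\gamma D}$, and draw the target from model (2). Then there is an $N$ with $\Lambda\le N\le\Lambda^{C_1}$ such that, both for an IID design and for a suitable code design of size $N$:*

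1. *A quantum algorithm with one label query has $\mathbb E[\mathrm{err}]\le\eta$. For the code design it uses $\mathrm{poly}(D)$ gates, where the degree of the polynomial is an absolute constant.*
2. *Every classical $T$-algorithm with $T\le\Lambda^{1/200}$ has $\mathbb E[\mathrm{err}]\ge1-1/K-\eta$.*

For constant $\gamma$, the classical cost is $2^{\Omega(D)}$. For the common scaling $\gamma=\mu/D$ with a large constant $\mu$, the training set has polynomial size and the classical cost is $D^{\Omega(\mu)}$, while the quantum exponent does not grow with $\mu$. We have not optimized the constants, and they are large.

Our last theorem shows that the speedup cannot be moved to a prescribed test input. Here $Y_*$ is the test label and the $Y_n$ are the training labels. The kernel and the design are arbitrary.

**Theorem 4 (At most quadratic speedup at a prescribed input).** *Let $(Y_*,Y_0,\dots,Y_{N-1})$ be a centered Gaussian vector with unit variances and a known covariance matrix $\succeq\nu I$. Consider a quantum algorithm that makes $Q\ge1$ queries to the $Y_n$, rounded to any finite precision. For every $\eta>0$, there is a classical algorithm that reads at most*
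$$\big\lceil Q^2/(\eta\nu)^2\big\rceil$$
*of the real numbers $Y_n$, at fixed positions, such that the joint distributions of $(Y_*,\text{output})$ under the two algorithms are within total variation distance $\eta$.*

In particular, their risks differ by at most $\eta$ for every loss function with values in $[0,1]$.

## 4 Conclusion

We have shown that one quantum query to a classical training set suffices to generate a new labeled example, for any kernel. For the Gaussian kernel under its own prior, this is exponentially better than every classical algorithm, and the speedup is at most quadratic if the test input is prescribed.

Two questions remain open. One is whether IID designs admit a polynomial runtime with a label-independent table of size nearly linear in $N$. The other is whether a classical lower bound holds when the labels may first be rewritten into a data structure as large as the training set. Our advice bound does not cover that case.

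## Broader Impact

These results are theoretical. Using them would require fault-tolerant hardware and a large QRAM. They indicate that, for Gaussian process models, a search for large query speedups should focus on generation rather than on prediction at given inputs.

---

# Supplementary Material

Section A gives the tools from quantum computation. Sections B, C, D and E prove Theorems 1, 2, 3 and 4, respectively.

## A Quantum computation

Pad a partial isometry $\mathbf U$ with zeros so that it is square. Then
$$\begin{pmatrix}\mathbf U&I-\mathbf U\mathbf U^\dagger\\ I-\mathbf U^\dagger\mathbf U&\mathbf U^\dagger\end{pmatrix} \tag{4}$$
is unitary, and it applies $\mathbf U$ on the branch where a flag qubit stays $0$. Define the *defect*
$$\Delta=1-\operatorname{Re}\langle\Psi|\mathbf U|\hat\Psi\rangle .$$

**Lemma 1 (From defect to error).** *Suppose the flag-$0$ branch of the final state is $\mathbf U|\hat\Psi\rangle$. Then $\mathrm{err}^2\le2\Delta$, and the output is a correctly labeled pair with probability at least $1-2\Delta$.*

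*Proof.* The overlap of the final state with $|0\rangle|\Psi\rangle$ is $\omega=\langle\Psi|\mathbf U|\hat\Psi\rangle$, and $1-|\omega|^2\le2(1-\operatorname{Re}\omega)=2\Delta$. The error is at most the trace distance $\sqrt{1-|\omega|^2}$. The vector $|0\rangle|\Psi\rangle$ lies in the span of the correctly labeled outcomes, so these have probability at least $|\omega|^2$. ∎

**Lemma 2 (Oracles with independent entries; cf. [30]).** *Let the entries of an oracle be independent, with distributions $q_n$ in one case and $q'_n$ in another, on a finite alphabet. If $\|\sqrt{q_n}-\sqrt{q'_n}\|_2\le\beta$ for all $n$, then the output distributions of a $Q$-query algorithm in the two cases are within total variation distance $2Q\beta$.*

*Proof.* Keep the entries in hidden registers in the state $\bigotimes_n|\sqrt{q_n}\rangle$. A query is $\mathcal O=\sum_n|n\rangle\langle n|\otimes\mathcal O_n$, where $\mathcal O_n$ adds hidden register $n$ to the answer register. The hidden registers act only as controls, so this reproduces the output distribution.

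Let $R_n$ be the planar rotation taking $|\sqrt{q_n}\rangle$ to $|\sqrt{q'_n}\rangle$. Then $\|R_n-I\|\le\beta$. Put $R=\bigotimes_nR_n$. Running the algorithm in the second case and then applying $R^\dagger$ is the same as running it in the first case with the query
$$R^\dagger\mathcal OR=\sum_n|n\rangle\langle n|\otimes R_n^\dagger\mathcal O_nR_n .$$
This operator is within $2\beta$ of $\mathcal O$ in norm. The final states are therefore within $2Q\beta$, and $R^\dagger$ does not affect the output. ∎

The following result is used only for the last statement of Theorem 1.

**Unitary synthesis** ([34, Table 1 and Theorem A.1], building on [33]). *For every $w$-qubit unitary and $0<\delta\le1/2$, there is a Boolean function such that a circuit with $O(w)$ queries to it and $\mathrm{poly}(w,\log(1/\delta))$ other gates implements the unitary to diamond-norm error $\delta$.*

A table of this function can be much larger than the training set. In our application it depends only on $\rho$, the filter and the design, so a classical $T$-algorithm can evaluate it for free.

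## B Quantum state for generating an example

**Proposition 1.** *For every Hermitian filter $\mathbf B$ and an IID design,*
$$\mathbb E[\Delta]\le2\,\|(I-\mathbf B)|\Psi\rangle\|^2+\frac{\operatorname{Tr}\mathbf B^2}{N}.$$

*Proof.* Let $\mathbf W=\mathbf B\mathbf S^\dagger$. With the convention $\operatorname{sgn}0=0$, the singular value decomposition of $\mathbf W$ gives
$$\mathbf A:=\begin{pmatrix}0&\mathbf W\\ \mathbf W^\dagger&0\end{pmatrix},\qquad
\operatorname{sgn}\mathbf A=\begin{pmatrix}0&\mathbf U\\ \mathbf U^\dagger&0\end{pmatrix}.$$
For $|\zeta\rangle=|\Psi\rangle\oplus|\hat\Psi\rangle$ we have $\langle\zeta|(I-\operatorname{sgn}\mathbf A)|\zeta\rangle=2\Delta$. Every real $t$ satisfies $1-\operatorname{sgn}t\le2(1-t)^2$. Hence
$$\Delta\le\|(I-\mathbf A)|\zeta\rangle\|^2=\big\||\Psi\rangle-\mathbf W|\hat\Psi\rangle\big\|^2+\big\||\hat\Psi\rangle-\mathbf W^\dagger|\Psi\rangle\big\|^2. \tag{5}$$

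The second term of (5) equals $\|\mathbf S(I-\mathbf B)|\Psi\rangle\|^2$. Since $\mathbb E[\mathbf S^\dagger\mathbf S]=I$, its mean is $\|(I-\mathbf B)|\Psi\rangle\|^2$.

For the first term, write
$$\mathbf W|\hat\Psi\rangle=\frac1N\sum_n\rho(x_n)^{-1/2}\,\mathbf B|x_n\rangle\otimes|f(x_n)\rangle .$$
This is an average of $N$ IID vectors. Each has mean $\mathbf B|\Psi\rangle$ and mean squared norm $\sum_x\|\mathbf B|x\rangle\|^2=\operatorname{Tr}\mathbf B^2$. The first term of (5) thus has mean at most $\|(I-\mathbf B)|\Psi\rangle\|^2+\operatorname{Tr}\mathbf B^2/N$. ∎

*Proof of Theorem 1.* For the ridge filter, $0\preceq\mathbf B\preceq I$. So $\operatorname{Tr}\mathbf B^2\le d(\epsilon)$ and $(I-\mathbf B)^2\preceq I-\mathbf B=\epsilon(\Sigma+\epsilon I)^{-1}$. Minimizing coordinate by coordinate in an eigenbasis of $\Sigma$ gives, for every $\phi\in L_2(\rho)$,
$$\langle\phi,\epsilon(\Sigma+\epsilon I)^{-1}\phi\rangle=\min_{h\in\mathcal F}\big\{\|\phi-h\|^2_{L_2(\rho)}+\epsilon\|h\|_{\mathcal F}^2\big\}.$$
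Summing over $\phi=\mathbf 1[f=y]$ shows that $\|(I-\mathbf B)|\Psi\rangle\|^2\le a_f(\epsilon)$. Proposition 1 and Lemma 1 give both error bounds.

The unitary (4) acts on $\lceil\log_2\max(N,|\mathcal X|)\rceil+1$ qubits and does not depend on the labels. Unitary synthesis gives the last statement. ∎

## C Perfect reconstruction from a code

For $v\in\mathbb F_2^{D\times b}$, let $\varphi_v(x)=(-1)^{v\cdot z}$. These features form an orthonormal basis of $L_2(\rho)$, and Hadamard gates map $|v\rangle$ to $|\varphi_v\rangle$. Expand the label state as
$$|f(x)\rangle=\sum_v\varphi_v(x)\,c_v,\qquad c_v\in\mathbb R^K .$$
Then $|\Psi\rangle=\sum_v|\varphi_v\rangle\otimes c_v$ and $\sum_v\|c_v\|^2=1$.

Let $|v_j|$ be the Hamming weight of column $j$ of $v$, and define
$$\mathrm{wt}(v)=\sum_j2^j|v_j|,\qquad \mathcal V_\ell=\{v:\mathrm{wt}(v)\le\ell\},\qquad \tau_\ell=\sum_{v\notin\mathcal V_\ell}\|c_v\|^2 .$$

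**Lemma 3 (Fourier tail).** $\tau_\ell\le2\,\mathrm{NS}_\ell(f)$.

*Proof.* Since $1-2p_j=e^{-2^j/\ell}$,
$$1-\mathrm{NS}_\ell(f)=\mathbb E\langle f(x)|f(x')\rangle=\sum_v\|c_v\|^2e^{-\mathrm{wt}(v)/\ell}\le1-(1-e^{-1})\tau_\ell .\qquad∎$$

**Lemma 4 (Decoding the frequencies).** *For every integer $m\ge m_\ell$, there are a binary matrix $H$ with $m$ rows and a $\mathrm{poly}(D,m)$-time algorithm $\mathrm{Dec}$ such that $\mathrm{Dec}(Hv)=v$ for all $v\in\mathcal V_\ell$. Moreover, $|\mathcal V_\ell|\le2^{m_\ell}$.*

*Proof.* We first recover vectors in $\mathbb F_2^D$ of Hamming weight at most $t$, where $1\le t\le D/2$, following Ref. [26].

*Construction.* Let $c=4\lceil\log_2(D/t)\rceil$. Take $c$ blocks of $2^{11}t$ rows. In each column, put a single $1$ at an independent uniform position in each block.

We want every set of $u$ columns, for $1\le u\le2t$, to meet more than $3cu/4$ rows. Expose the $cu$ ones of such a set in turn. Each lands in an occupied row with probability at most $u/(2^{11}t)$, and failure needs $cu/4$ such events. So the set fails with probability at most $2^{cu}(u/(2^{11}t))^{cu/4}=(u/(128t))^{cu/4}$. The total failure probability is at most
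$$\sum_{u=1}^{2t}\Big[\frac{eD}u\Big(\frac u{128t}\Big)^{c/4}\Big]^u\le\sum_{u\ge1}\Big[\frac{eD}{128t}\,2^{1-c/4}\Big]^u\le\sum_{u\ge1}\Big(\frac e{64}\Big)^u<1 .$$
Fix a matrix with the desired property. It has $2^{13}t\lceil\log_2(D/t)\rceil$ rows.

*Decoder.* Start from the guess $0$. As long as flipping some bit of the guess lowers the weight of the residual syndrome, flip such a bit.

Suppose the guess is wrong in $u$ positions, with $1\le u\le2t$. The number of rows that meet exactly one of these positions exceeds $2\cdot\frac34cu-cu=cu/2$. So the residual weight exceeds $cu/2$, and flipping some wrong position lowers it. The residual weight starts at most $ct$ and decreases. Hence $u$, which starts at most $t$ and changes by one at each step, never reaches $2t$. The decoder can therefore stop only at $u=0$.

*All columns.* If $v\in\mathcal V_\ell$, then $|v_j|\le t_j:=\lfloor\ell/2^j\rfloor\le D/2$. Apply the construction separately to each column with $t_j\ge1$. The other columns of $v$ vanish. Since $t_j\ge\ell/2^{j+1}$ whenever $t_j\ge1$, the total number of rows is at most
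$$2^{13}\sum_{j\ge1}\ell\,2^{-j}\big(\log_2(D/\ell)+j+2\big)=m_\ell .$$
This matrix is injective on $\mathcal V_\ell$, which bounds $|\mathcal V_\ell|$. Append zero rows to reach $m$ rows. ∎

> **Algorithm 2: Generating an example from a code design.**
> 1. Prepare $|\hat\Psi\rangle=2^{-m/2}\sum_u|u\rangle|f(s+H^{\mathrm T}u)\rangle$ with one query.
> 2. Apply Hadamard gates to the first register, and call its content $\sigma$.
> 3. Reversibly compute $v=\mathrm{Dec}(\sigma)$ into a new register. Set the flag to $1$ unless $v\in\mathcal V_\ell$ and $Hv=\sigma$. Add $Hv$ to the first register, and uncompute all workspace.
> 4. Apply the phase $(-1)^{v\cdot s}$, and then Hadamard gates, to the new register.
> 5. Measure. Return $(x,y)$ if the flag is $0$, and $\perp$ otherwise.

*Proof of Theorem 2.* Take $H$ from Lemma 4. Algorithm 2 then has $\mathrm{poly}(D,m)$ gates. We have $\varphi_v(s+H^{\mathrm T}u)=(-1)^{v\cdot s+Hv\cdot u}$, so the state after Step 2 is
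$$\sum_{v'}(-1)^{v'\cdot s}|Hv'\rangle\otimes c_{v'} .$$
On the flag-$0$ branch, Step 3 replaces $|Hv\rangle$ by $|v\rangle$ for each $v\in\mathcal V_\ell$ and clears the first register. After Step 4 this branch is
$$\mathbf U|\hat\Psi\rangle=\sum_{v\in\mathcal V_\ell}|\varphi_v\rangle\otimes\sum_{v':\,Hv'=Hv}(-1)^{(v+v')\cdot s}c_{v'} .$$
If $\tau_\ell=0$, this equals $|\Psi\rangle$ for every shift, and the reconstruction is perfect. In general, the terms with $v'\ne v$ average to zero over $s$. Hence $\mathbb E\langle\Psi|\mathbf U|\hat\Psi\rangle=1-\tau_\ell$, that is, $\mathbb E[\Delta]=\tau_\ell$. Lemmas 1 and 3 finish the proof. ∎

## D Exponential speedup for the Gaussian kernel

Throughout this section, $\mu=\gamma D$ and $\Lambda=\gamma^{-\mu}$.

**Lemma 5 (Noise stability of the prior).** *In model (2), $\mathbb E[\mathrm{NS}_\ell(f)]\le K\sqrt{\nu+2\mu/\ell}$.*

*Proof.* Fix $x$ and $x'$, and let $\varrho\ge0$ be the correlation of $g(x)$ and $g(x')$. By (2), $1-\varrho\le\nu+\gamma\|x-x'\|^2$. The variables $g_\pm=(g(x)\pm g(x'))/2$ are independent, with variances $(1\pm\varrho)/2$.

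A threshold $a$ separates $g(x)$ from $g(x')$ only if $|g_+-a|\le|g_-|$. The density of $g_+$ is at most $1/\sqrt\pi$, and $\mathbb E|g_-|=\sqrt{(1-\varrho)/\pi}$. This event therefore has probability at most $(2/\pi)\sqrt{1-\varrho}$. There are $K-1$ thresholds.

Now draw $x$ and $x'$ as in Section 2.3. The digits of $x$ are independent and uniform, so cross terms vanish. Using $p_j\le2^{j-1}/\ell$, we get
$$\mathbb E\|x-x'\|^2=D\sum_j4^{1-j}p_j\le 2D/\ell .$$
The claim follows from Jensen's inequality. ∎

**Proposition 2 (Classical lower bound for every design).** *Fix $K\ge2$, $\eta,\nu\in(0,1)$ and $C_1\ge1$. If $C$ is large enough and $C/D\le\gamma\le1/C$, the following holds. For every design of size $N\le\Lambda^{C_1}$, every classical $T$-algorithm with $T\le\Lambda^{1/200}$ has $\mathbb E[\mathrm{err}]\ge1-1/K-\eta$.*

*Proof.* We write $o(1)$ for a quantity that tends to $0$ as $C\to\infty$, uniformly in $D$, $\gamma$, $b$, the design and the algorithm. Both $\mu$ and $1/\gamma$ are at least $C$. Since $\ln D=\ln\mu+\ln(1/\gamma)$, we have $D=\Lambda^{o(1)}$. Set
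$$L=\lceil\mu/8\rceil,\qquad\theta=\gamma^{1/4},\qquad\delta=e^{-\mu/96},\qquad M=\lceil\Lambda^{1/100}\rceil,\qquad R=M(T+1).$$
Then $\theta^L\le\Lambda^{-1/32}$ and $R\le4\Lambda^{3/200}$, so
$$DR\,\theta^L/\nu=o(1). \tag{6}$$

*Step 1: splitting the process by degree.* Grid points are nonzero. Let $\cos(x,x')$ be the cosine of the angle between two of them, and let $\pi_x$ be the Poisson distribution with mean $2\gamma\|x\|^2$. Expanding $e^{2\gamma x\cdot x'}$ gives
$$e^{-\gamma\|x-x'\|^2}=\sum_{j\ge0}\sqrt{\pi_x(j)\pi_{x'}(j)}\,\cos^j(x,x').$$
Each term is a positive semidefinite kernel. We can therefore write $g=g_0+h$ with independent centered Gaussian processes. The process $g_0$ carries the terms $j<L$, and $h$ carries the remaining terms and the noise. They have three properties.

- The covariance matrix of $h$ on any set of distinct points is $\succeq\nu I$.
- If $|\cos(x,x')|\le\theta$, then $|\mathbb E[h(x)h(x')]|\le\theta^L$, by the Cauchy–Schwarz inequality.
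- If $\|x\|^2\ge D/8$, then $\operatorname{Var}g_0(x)\le e^{-\mu/32}=\delta^3$. Indeed, $\pi_x$ then has mean $\lambda\ge\mu/4$, and a Poisson variable is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$.

*Step 2: typical inputs.* Call $x$ *regular* if $\|x\|^2\ge D/8$ and $|g_0(x)|\le\delta$. Under $\rho$, the coordinates are independent, centered and bounded by $1$, with variance at least $1/4$. Hoeffding's and Chebyshev's inequalities give
$$\mathbb E\,\rho(x\text{ is regular})\ge1-e^{-D/32}-\delta=1-o(1). \tag{7}$$
For a fixed $x'$, Hoeffding's inequality applied to $x\cdot x'/\|x'\|$ gives
$$\rho\big(\|x\|^2\ge D/8,\ |\cos(x,x')|>\theta\big)\le2e^{-\theta^2D/16}=2e^{-\mu/(16\sqrt\gamma)}=\frac{o(1)}{N+M}. \tag{8}$$
The last equality holds because $\ln(N+M)=O(\mu\ln(1/\gamma))$. Finally, the grid has at most $2^{D^2}$ points, so
$$\Pr\big[\max_x|h(x)|>2D\big]\le2\cdot2^{D^2}e^{-2D^2}=o(1). \tag{9}$$

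*Step 3: a repeated experiment.* For a fixed advice string $\alpha$, run the algorithm $M$ times on the same $g$ with independent coins. Let $(\xi_t,y_t)$ be the output of round $t$. Let $E_t$ consist of the points queried in rounds $1,\dots,t$ and the points output in rounds $1,\dots,t-1$. Then $|E_t|\le R$.

Round $t$ is a *win* if its output is not $\perp$ and the following conditions hold:

- (a) The point $\xi_t$ is regular, and $|\cos(\xi_t,x')|\le\theta$ for every design point and every earlier output $x'$.
- (b) We have $|h|\le2D$ on $E_t$.
- (c) The label is correct: $y_t=f(\xi_t)$.

Let $W_\alpha$ be the number of wins. We use the same coins for all $\alpha$.

*Step 4: no advice string wins often.* Let $\mathcal G_t$ be the $\sigma$-field generated by $g_0$, all the coins, and the points of $E_t$ with their values of $h$. It determines the output of round $t$, conditions (a) and (b), and all earlier wins.

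Given $g_0$ and the coins, each revealed point is a function of the values of $h$ revealed before it. So the event that the revealed points form a particular list depends only on the values of $h$ on that list. The law of $h$ given $\mathcal G_t$ is therefore the usual Gaussian conditional law for the realized set $E_t$.

Assume (a) and (b). The vector of covariances between $h(\xi_t)$ and $h|_{E_t}$ has norm at most $\sqrt R\,\theta^L$. The vector $h|_{E_t}$ has norm at most $2D\sqrt R$, and the inverse of its covariance matrix has norm at most $1/\nu$. Hence
$$\big|\mathbb E[g(\xi_t)\mid\mathcal G_t]\big|\le\delta+\frac{2DR\theta^L}\nu,\qquad
1-\delta^3-\frac{R\theta^{2L}}\nu\le\operatorname{Var}[g(\xi_t)\mid\mathcal G_t]\le1 .$$
By (6), $g(\xi_t)$ is conditionally Gaussian with mean $o(1)$ and variance $1-o(1)$. For large $C$, it follows that
$$\Pr[\text{round }t\text{ is a win}\mid\mathcal G_t]\le1/K+\eta/4. \tag{10}$$
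The Azuma–Hoeffding inequality gives $\Pr[W_\alpha/M>1/K+\eta/2]\le e^{-M\eta^2/8}$. There are $2^T$ advice strings, and $T\le\sqrt M$. A union bound gives
$$\mathbb E\big[\max_\alpha W_\alpha\big]/M\le1/K+\eta/2+o(1). \tag{11}$$

*Step 5: an accurate generator wins often.* Now use the true advice $\alpha(g)$. Condition on $g_0$, on $h$, and on the coins of the earlier rounds. The output of round $t$ then has distribution $P_{\rm out}$.

The set of pairs satisfying (a) and (c) is fixed by this conditioning. By (8), its $P_f$-probability is at least $\rho(x\text{ is regular})-o(1)$. Its $P_{\rm out}$-probability is smaller by at most $\mathrm{err}$. Averaging, and using (7) and (9), we obtain
$$\mathbb E\big[W_{\alpha(g)}\big]/M\ge1-\mathbb E[\mathrm{err}]-o(1).$$
Together with (11), this gives $\mathbb E[\mathrm{err}]\ge1-1/K-\eta/2-o(1)$. ∎

*Proof of Theorem 3.* Choose
$$\nu_0=\frac{\eta^4}{512K^2},\qquad\ell=\Big\lceil\frac{2\mu}{\nu_0}\Big\rceil,\qquad m=\Big\lceil m_\ell+\log_2\frac4{\eta^2}\Big\rceil,\qquad N=2^m,\qquad C_1=\frac{2^{15}}{\nu_0}.$$
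For large $C$ we have $16\mu\le\ell\le3\mu/\nu_0\le D$. The function $t\log_2(16D/t)$ increases on $(0,D]$, so
$$\log_2\Lambda\le m_\ell\le3\cdot2^{13}\nu_0^{-1}\log_2\Lambda\qquad\text{and}\qquad m_\ell\le2^{15}D .$$
Hence $\Lambda\le N\le\Lambda^{C_1}$ and $m=O(D)$. Lemma 5 gives
$$\mathbb E[\mathrm{NS}_\ell(f)]\le K\sqrt{2\nu_0}=\eta^2/16 .$$

For the code design, Theorem 2 gives $\mathbb E[\mathrm{err}^2]\le\eta^2/4$ with $\mathrm{poly}(D)$ gates.

For the IID design, run Algorithm 1 with $\mathbf B$ equal to the projector onto the span of $\{\varphi_v:v\in\mathcal V_\ell\}$. Proposition 1 and Lemmas 1, 3 and 4 give
$$\mathbb E[\mathrm{err}^2]\le4\,\mathbb E[\tau_\ell]+2|\mathcal V_\ell|/N\le\eta^2/2+\eta^2/2=\eta^2 .$$
Jensen's inequality proves the first claim. The second follows by applying Proposition 2 to each realization of the design. ∎

## E Prediction at a prescribed input

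*Proof of Theorem 4.* Let $Y=(Y_0,\dots,Y_{N-1})^{\mathrm T}$ and $r=\mathbb E[Y_*Y]$. Write $Y=Y_*r+Z$, where $Z\sim\mathcal N(0,\Gamma)$ is independent of $Y_*$.

A Schur complement of a matrix $\succeq\nu I$ is again $\succeq\nu I$. Thus $\Gamma\succeq\nu I$, and clearly $\Gamma_{nn}\le1$. Likewise $\operatorname{Var}[Y_*\mid Y]=1/(1+r^{\mathrm T}\Gamma^{-1}r)\ge\nu$, so $r^{\mathrm T}\Gamma^{-1}r\le1/\nu$.

*Step 1: splitting the signal.* Put $\lambda=\eta\sqrt\nu/Q$, and let $w$ minimize
$$\tfrac12w^{\mathrm T}\Gamma w-w^{\mathrm T}r+\lambda\|w\|_1 .$$
With $\kappa=w^{\mathrm T}\Gamma w$, the optimality conditions give
$$\|r-\Gamma w\|_\infty\le\lambda,\qquad w^{\mathrm T}r=\kappa+\lambda\|w\|_1. \tag{12}$$
By the Cauchy–Schwarz inequality, $\kappa\le w^{\mathrm T}r\le\sqrt{\kappa/\nu}$, so $\kappa\le1/\nu$. Define the modified labels $Y'=Y_*\Gamma w+Z$.

*Step 2: the quantum algorithm behaves alike on $Y$ and $Y'$.* Write $Z=Z_1+Z_2$ with independent Gaussian terms, where $Z_2\sim\mathcal N(0,\nu I)$. Condition on $Y_*$ and $Z_1$. The entries of $Y$ are then independent Gaussians of variance $\nu$, and so are those of $Y'$. By (12), corresponding means differ by at most $\lambda|Y_*|$.

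For two Gaussian densities of variance $\nu$ whose means differ by $a$, the squared $L_2$ distance between their square roots is $2(1-e^{-a^2/(8\nu)})\le a^2/(4\nu)$. Rounding cannot increase this distance. By Lemma 2, the two conditional output distributions are within $Q\lambda|Y_*|/\sqrt\nu=\eta|Y_*|$. Since $\mathbb E|Y_*|\le1$, the joint distributions of $(Y_*,\text{output})$ are within $\eta$.

*Step 3: a classical algorithm can sample $Y'$ exactly.* If $w=0$, then $Y'$ is independent of $Y_*$, and no query is needed. Otherwise, let
$$T=\lceil1/(\nu\lambda^2)\rceil=\lceil Q^2/(\eta\nu)^2\rceil .$$
Draw indices $n_1,\dots,n_T$ independently with probabilities $|w_n|/\|w\|_1$. With $e_n$ the standard basis vectors, set
$$\tilde w=\frac{\|w\|_1}T\sum_{t=1}^T\operatorname{sgn}(w_{n_t})\,e_{n_t}.$$
Then $\mathbb E\tilde w=w$ and $\mathbb E[\tilde w^{\mathrm T}\Gamma\tilde w]\le\kappa+\|w\|_1^2/T$. Using (12) and $\kappa/T\le\lambda^2$, we get
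$$\mathbb E[(\tilde w^{\mathrm T}r)^2]\ge(\kappa+\lambda\|w\|_1)^2>\kappa^2+\lambda^2\|w\|_1^2\ge\kappa\,\mathbb E[\tilde w^{\mathrm T}\Gamma\tilde w].$$
Fix a realization with $(\tilde w^{\mathrm T}r)^2>\kappa\,\tilde w^{\mathrm T}\Gamma\tilde w$. It has at most $T$ nonzero entries.

The classical algorithm reads these entries of $Y$ and computes $\tilde w^{\mathrm T}Y/\tilde w^{\mathrm T}r$. This equals $Y_*$ plus independent Gaussian noise of variance less than $1/\kappa$. The algorithm adds further Gaussian noise to obtain a variable $J$ whose noise variance is exactly $1/\kappa$. It then forms
$$Y''=J\,\Gamma w+Z'',\qquad Z''\sim\mathcal N\big(0,\ \Gamma-\Gamma ww^{\mathrm T}\Gamma/\kappa\big),$$
with $Z''$ drawn independently. This covariance matrix is positive semidefinite by the Cauchy–Schwarz inequality.

Given $Y_*$, the vector $Y''$ is Gaussian with mean $Y_*\Gamma w$ and covariance $\Gamma$. So $(Y_*,Y'')$ has the same distribution as $(Y_*,Y')$. The classical algorithm simulates the quantum one on $Y''$, which takes no further queries. Step 2 completes the proof. ∎

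**Remark (Prescribed inputs in the Gaussian model).** In the setting of Theorem 3, hand the algorithm a point $x\sim\rho$ and ask for $f(x)$. By (7)–(9), conditions (a) and (b) hold for a single round with probability $1-o(1)$. So by (10), a classical algorithm with $\Lambda^{1/200}$ queries and no advice succeeds with probability at most $1/K+\eta/4+o(1)$. Now apply Theorem 4 to $g(x)$ and the values of $g$ at the distinct design points. It shows that a quantum algorithm with at most $\tfrac12\eta\nu\Lambda^{1/400}$ queries succeeds with probability at most $1/K+2\eta$.

## References

[1] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[2] P. Rebentrost, M. Mohseni, and S. Lloyd. Quantum support vector machine for big data classification. *Phys. Rev. Lett.* 113, 130503, 2014.

[3] Z. Zhao, J. K. Fitzsimons, and J. F. Fitzsimons. Quantum-assisted Gaussian process regression. *Phys. Rev. A* 99, 052331, 2019.

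[4] H. Yamasaki, S. Subramanian, S. Sonoda, and M. Koashi. Learning with optimized random features: Exponential speedup by quantum machine learning without sparsity and low-rank assumptions. *NeurIPS*, 2020.

[5] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18, 2017.

[6] N. Isogai, M. Murao, and H. Yamasaki. A quantum-inspired dequantization method for diagonally weighted matrix functions: Application to learning with optimized random features. arXiv:2609.10729.

[7] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

[8] E. Tang. A quantum-inspired classical algorithm for recommendation systems. *STOC*, 2019.

[9] A. Bakshi and E. Tang. An improved classical singular value transformation for quantum machine learning. *SODA*, 2024.

[10] S. Chakrabarti, D. Herman, J. L. Kim, and G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069.

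[11] D. Lowe, M. S. Kim, and R. Bondesan. Assessing quantum advantage for Gaussian process regression. arXiv:2505.22502.

[12] Y. Liu, S. Arunachalam, and K. Temme. A rigorous and robust quantum speed-up in supervised machine learning. *Nature Physics* 17, 1013, 2021.

[13] R. Sweke, J.-P. Seifert, D. Hangleiter, and J. Eisert. On the quantum versus classical learnability of discrete distributions. *Quantum* 5, 417, 2021.

[14] A. Grønlund and K. G. Larsen. An exponential separation between quantum and quantum-inspired classical algorithms for linear systems. arXiv:2411.02087.

[15] H. Zhao, A. Zlokapa, H. Neven, R. Babbush, J. Preskill, J. R. McClean, and H.-Y. Huang. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639.

[16] N. H. Bshouty and J. C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. *SIAM J. Comput.* 28, 1999.

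[17] K. Chen. A quantum/classical example oracle separation for making things up. arXiv:2608.11648.

[18] I. C. Oliveira. Unconditional quantum PAC learning advantage in the large error regime. arXiv:2610.23268.

[19] S. Aaronson. BQP and the polynomial hierarchy. *STOC*, 2010.

[20] S. Aaronson and A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. *STOC*, 2015.

[21] P. Hausladen and W. K. Wootters. A "pretty good" measurement for distinguishing quantum states. *J. Mod. Opt.* 41, 1994.

[22] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56, 2009.

[23] T. Yamakawa and M. Zhandry. Verifiable quantum advantage without structure. *FOCS*, 2022.

[24] S. P. Jordan et al. Optimization by decoded quantum interferometry. arXiv:2408.08292.

[25] S. Ramos-Calderer. Efficient quantum interpolation of natural data. *Phys. Rev. A* 106, 2022.

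[26] M. Sipser and D. A. Spielman. Expander codes. *IEEE Trans. Inf. Theory* 42, 1996.

[27] A. Klivans, R. O'Donnell, and R. Servedio. Learning intersections and thresholds of halfspaces. *J. Comput. Syst. Sci.* 68, 2004.

[28] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.

[29] K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.

[30] A. Belovs. Quantum algorithms for classical probability distributions. *ESA*, 2019.

[31] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[32] V. Giovannetti, S. Lloyd, and L. Maccone. Quantum random access memory. *Phys. Rev. Lett.* 100, 160501, 2008.

[33] OpenAI. Polynomial-time unitary synthesis from a Boolean oracle. Preprint, github.com/openai/math, 2026.

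[34] D. W. Berry, A. S. Rawat, S. Simon, and G. H. Low. Linear-query unitary synthesis with a classically computable Boolean oracle. arXiv:2612.20543.
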